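\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}

\title{A Single-Potential Convergence Proof for\\ Quadruply Stochastic Semi-Supervised AUC Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features make kernel methods practical for semi-supervised AUC optimization. Shi et al.\ showed that their quadruply stochastic gradient algorithm, QSG-S2AUC, has pointwise mean squared error $O(1/t)$ after $t$ iterations. Because the iterates can leave the reproducing kernel Hilbert space, their proof runs an auxiliary sequence, bounds two errors separately, and solves a nonlinear recursion with an external lemma. In this paper, we give a short, self-contained proof. One potential function of the current iterate satisfies the usual linear recursion of stochastic gradient descent, and one induction yields the rate. Our constant is never larger than the original one, and it is linear rather than quadratic in the condition number. We also show that the original inequality can fail during the first few iterations when the step size is large, and we correct it there.
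\end{abstract}

\section{Introduction}

Semi-supervised AUC optimization learns a ranking function from positive, negative and unlabeled instances. Xie and Li \cite{xie} gave an objective for this task that does not involve the class prior. To minimize it over a reproducing kernel Hilbert space (RKHS) $\HH$, Shi et al.\ \cite{shi19} proposed QSG-S2AUC, which draws three instances and a fresh random feature in each iteration. Their main theorem states that the iterates $f_t$ approach the minimizer $f^*$ at the rate $\E|f_{t+1}(x)-f^*(x)|^2=O(1/t)$, with an explicit constant.

The standard analysis of stochastic gradient descent (SGD) would track $\|f_t-f^*\|_\HH^2$. However, random features need not belong to $\HH$, so this quantity can be infinite. Following the analysis of doubly stochastic gradients (DSG) \cite{dai}, Shi et al.\ introduce a second sequence $h_t\in\HH$. They bound $f_t-h_t$ by expanding it over all past iterations and estimating the weights. They then bound $h_t-f^*$ by comparing three gradients. This leads to a recursion containing the square root of the unknown, which is solved by Lemma 14 of \cite{dai}.

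To avoid these steps, we change the way the error is measured. We write it as $h+r$, measure $h$ in $\HH$ and $r$ in a weighted $L^2$ norm, and take the cheapest split. In one update, the mean gradient goes into $h$ and all the sampling noise goes into $r$. Convexity bounds the interaction of the two parts by a term quadratic in $r$, which the regularizer absorbs. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Proof} & \textbf{Auxiliary sequence} & \textbf{Errors tracked} & \textbf{Recursion} & \textbf{Growth in $\rho$}\\
\midrule
Shi et al.\ \cite{shi19} & Yes & Two & Nonlinear & Quadratic\\
This paper & No & One & Linear & Linear\\
\bottomrule
\end{tabular}
\caption{Two proofs of the $O(1/t)$ rate. ($\rho$ is the condition number defined in Section~\ref{sec:conv}.)}
\label{tab}
\end{table}

\noindent\textbf{Contributions.}
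\begin{enumerate}
\item We prove the main theorem of \cite{shi19}, with an improved constant, from one convexity inequality and one expansion of squares. No lemma of \cite{shi19} or \cite{dai} is used.
\item We show that the printed inequality needs a correction at finitely many initial iterations for large step sizes, and we prove a bound that holds at every iteration.
\end{enumerate}

\section{Related Works}
In this section, we review the closest analyses and name the sources of our tools.

\subsection{Analyses of Doubly Stochastic Gradients}
Dai et al.\ \cite{dai} introduced DSG and the proof by an auxiliary sequence. The same scheme was used for ordinal regression \cite{shi20} and adversarial training \cite{wu}. Our split into an RKHS part and a remainder descends from theirs. The difference is that we combine the parts into one function of the current iterate and show that it contracts.

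Lin and Rosasco \cite{lin} work without an auxiliary sequence and, as we do, center the stochastic gradient at its conditional mean. However, their operator argument relies on the linear update given by the square loss, and it bounds the $L^2$ error. Csillag et al.\ \cite{csillag} allow gradient approximations outside the Hilbert space, under a relative error condition that is not assumed here.

\subsection{Tools from Optimization and Approximation}
For a smooth convex function, evaluating the gradient at a shifted point costs an error quadratic in the shift. This is known from the theory of inexact oracles \cite{devolder}, and is related to perturbed iterate analysis \cite{mania}. Lemma~\ref{lem:mono} is a version of it. The passage from coordinatewise to joint smoothness is known from coordinate descent \cite{nesterov}. Our potential is a quadratic version of Peetre's $K$-functional \cite{bergh}, and the final induction is the standard one for SGD \cite{nemirovski}. We prove below what we need from each of these.

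\section{Preliminaries}

\subsection{Semi-Supervised AUC Optimization}
Let $x^p$ and $x^n$ be drawn uniformly from the positive and negative datasets, and let $x^u$ be drawn from the unlabeled distribution, all independently. Fix a trade-off parameter $\gamma\in[0,1]$ and abbreviate
\[
(z_1,\dots,z_6)=(x^p,x^n,\;x^p,x^u,\;x^u,x^n),\qquad
w_1=w_2=\gamma,\quad w_3=\dots=w_6=1-\gamma .
\]
Let $\BB$ be the space of bounded Borel functions on $\mathbb{R}^d$. For a pairwise loss $l(u,v)$, the risk of $f\in\BB$ is
\[
R(f)=\E\sum_{j\in\{1,3,5\}}w_j\,l\big(f(z_j),f(z_{j+1})\big)-\frac{1-\gamma}{2}.
\]
Given $\lambda>0$, the target $f^*$ minimizes $\mathcal{L}(f)=R(f)+\frac{\lambda}{2}\|f\|_\HH^2$ over $\HH$.

\subsection{Random Fourier Feature}
The kernel $k$ of $\HH$ is continuous on $\mathbb{R}^d\times\mathbb{R}^d$, so $\HH$ is separable. It is represented as
\[
k(x,x')=\E_\omega\big[\phi_\omega(x)^T\phi_\omega(x')\big]
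\]
with a jointly measurable feature map. The standard example is $\phi_\omega(x)=[\cos(\omega^Tx),\sin(\omega^Tx)]^T$, with $\omega$ drawn from the spectral distribution of a normalized shift-invariant kernel \cite{rahimi}.

\section{Quadruply Stochastic Gradients}
For $j\in\{1,3,5\}$, write $(l_j'(f),l_{j+1}'(f))=\nabla l(f(z_j),f(z_{j+1}))$. QSG-S2AUC starts from $f_1=0$. In iteration $t$, it draws $x^p,x^n,x^u,\omega$ independently of each other and of the past, and sets
\begin{equation}\label{eq:update}
f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t\zeta_t,\qquad
\zeta_t(\cdot)=\sum_{j=1}^6w_j\,l_j'(f_t)\,\phi_\omega(z_j)^T\phi_\omega(\cdot).
\end{equation}
We write $\E_t$ for the expectation conditional on the draws before iteration $t$.

\section{Convergence Analysis}\label{sec:conv}
In this section, we state two lemmas and the main theorem. Their proofs are in Appendix~\ref{app}. We work under the assumptions of \cite{shi19}.

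\begin{assumption}[Kernel]
$k(x,x')\le\kappa$ for all $x,x'$, where $\kappa>0$.
\end{assumption}
\begin{assumption}[Features]
$|\phi_\omega(x)^T\phi_\omega(x')|\le\phi$ for all $\omega,x,x'$.
\end{assumption}
\begin{assumption}[Smooth convex loss]\label{as:smooth}
The loss $l$ is convex and differentiable. For $j\in\{1,3,5\}$, $\partial_ul$ is $L_j$-Lipschitz in $u$ and $\partial_vl$ is $L_{j+1}$-Lipschitz in $v$.
\end{assumption}
\begin{assumption}[Derivatives]
$|l_j'|\le M_j$ for $j=1,\dots,6$.
\end{assumption}

Convexity is not among the numbered assumptions of \cite{shi19}, but it is invoked in the proof of their Lemma 3, and the theorem fails without it (Section~\ref{sec:ex}). Put
\[
M=\sum_{j=1}^6w_jM_j,\qquad L=\sum_{j=1}^6w_jL_j,\qquad \rho=\frac{\kappa L}{\lambda}.
\]
For $f,g\in\BB$, define
\[
R'(f)g=\E\sum_{j=1}^6w_j\,l_j'(f)\,g(z_j),\qquad S(g)=\E\sum_{j=1}^6w_jL_j\,g(z_j)^2 .
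\]
Every $h\in\HH$ satisfies $\sup|h|\le\sqrt\kappa\|h\|_\HH$. Hence, for every $f\in\BB$, the Riesz theorem gives a mean gradient $G(f)\in\HH$ with
\begin{equation}\label{eq:G}
\langle G(f),h\rangle_\HH=R'(f)h\quad(h\in\HH),\qquad \|G(f)\|_\HH\le\sqrt\kappa M .
\end{equation}
By the Cauchy--Schwarz inequality, $|\zeta_t(y)|\le M\sqrt\phi\,\|\phi_\omega(y)\|\le M\phi$. Thus $f_t\in\BB$, and for every $y$,
\begin{equation}\label{eq:noise}
\E_t\zeta_t(y)=R'(f_t)k(y,\cdot)=G(f_t)(y),\qquad \E_t\zeta_t(y)^2\le M^2\phi\,k(y,y)\le\kappa\phi M^2 .
\end{equation}

The first lemma says that $G$ is monotone up to an error quadratic in the remainder.

\begin{lemma}[Approximate monotonicity]\label{lem:mono}
The minimizer $f^*$ exists, is unique, and satisfies $G(f^*)=-\lambda f^*$. If $f-f^*=h+r$ with $h\in\HH$ and $r\in\BB$, then
\[
\langle G(f)-G(f^*),h\rangle_\HH\ge-S(r).
\]
\end{lemma}

Now fix the evaluation point $x$. We define the potential of $g\in\BB$ by
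\begin{equation}\label{eq:Phi}
\Phi(g)=\inf_{g=h+r,\ h\in\HH}\Big\{\|h\|_\HH^2+\|r\|_\nu^2\Big\},\qquad
\|r\|_\nu^2=\frac2\kappa\,r(x)^2+\frac8\lambda\,S(r).
\end{equation}
Here $\|\cdot\|_\nu$ is the $L^2$ norm of a fixed measure $\nu$ of total mass $2/\kappa+8L/\lambda$. The infimum may be restricted to a countable dense subset of $\HH$, so $\Phi(f_t-f^*)$ is measurable. Since $g(x)^2\le\frac32h(x)^2+3r(x)^2$ for every split, we have
\begin{equation}\label{eq:eval}
g(x)^2\le\tfrac32\kappa\,\Phi(g).
\end{equation}

\begin{lemma}[One-step bound]\label{lem:step}
Let $V=2M^2(2\kappa+\phi+4\rho\phi)$. If $0\le\eta_t\lambda\le1$, then
\[
\E_t\Phi(f_{t+1}-f^*)\le(1-\eta_t\lambda)\big(1-\tfrac34\eta_t\lambda\big)\,\Phi(f_t-f^*)+\eta_t^2V .
\]
\end{lemma}

The constants of \cite{shi19} are $C=(\kappa+\phi)M\theta$, $Q_0=\sqrt{2\kappa}\,(\kappa+\phi)LM\theta^2$ and
\[
Q_1=\max\Bigg\{\|f^*\|_\HH,\ \frac{Q_0+\sqrt{Q_0^2+(2\theta\lambda-1)(1+\theta\lambda)^2\theta^2\kappa M^2}}{2\theta\lambda-1}\Bigg\}.
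\]
Their appendix has a $Q_0$ twice as large. We use the smaller value, which gives the stronger statement.

\begin{theorem}[Convergence in expectation]\label{thm}
Let $\eta_t=\theta/t$ with $m=\theta\lambda\in(1,2)\cup\mathbb{Z}_+$, and put
\[
K=4\kappa\theta^2M^2(2\kappa+\phi+4\rho\phi).
\]
For every $x$ and every positive integer $t\ge m-1$,
\begin{equation}\label{eq:main}
\E|f_{t+1}(x)-f^*(x)|^2\le\frac Kt\le\frac{2C^2+2\kappa Q_1^2}{t}.
\end{equation}
For $1\le t<m-1$, both bounds hold after multiplication by $\binom{m-2}{t-1}^2$.
\end{theorem}

\begin{remark}
The outer inequality in \eqref{eq:main} is Theorem 1 of \cite{shi19}, which is printed without a restriction on $t$. Our extra factor differs from $1$ only when $m\ge4$ and $2\le t\le m-2$. These are exactly the cases in which the weight estimate of their Lemma 2 fails, as \eqref{eq:weights} below shows. The next section shows that the printed inequality itself can be false there.
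\end{remark}

\section{Examples}\label{sec:ex}
In this section, we show that neither the initial correction nor convexity can be omitted. Take $\gamma=1$, one positive instance $x^+$, one negative instance $x^-$, and a Gaussian kernel with $k(x^+,x^-)=1/2$. With Fourier features, $\kappa=\phi=1$. The function $g=k(x^+,\cdot)-k(x^-,\cdot)$ has $\|g\|_\HH=1$ and $g(x^\pm)=\pm1/2$.

\subsection{Large Initial Steps}
Let $l(u,v)=v-u$, $\lambda=1$ and $\theta=11$. Then $M=2$, $L=0$, $G\equiv-g$ and $f^*=g$. Taking expectations in \eqref{eq:update} gives
\[
\E f_6(x^+)-f^*(x^+)=-\frac12\prod_{j=1}^5\Big(1-\frac{11}j\Big)=126 .
\]
So the mean squared error at $t=5$ is at least $126^2=15876$. However, $C^2=1936$ and $Q_1^2=69696/21$, so $(2C^2+2\kappa Q_1^2)/5<2102$. By continuity, the violation persists if the $L_j$ are taken small and positive.

\subsection{A Nonconvex Loss}
Let $l(u,v)=\cos(u-v)$ and $\lambda=1/2$. Every assumption except convexity holds, and $f_t=0$ for all $t$ because $\nabla l(0,0)=0$. However, $\mathcal{L}(sg)=\cos s+s^2/4<1$ for small $s\ne0$, while $\mathcal{L}(f)\ge1$ whenever $f(x^+)=f(x^-)$. Thus no minimizer vanishes at both instances.

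\section{Conclusion}
In this paper, we measured the error of QSG-S2AUC by a potential that is finite on random features and controls point evaluations. In this potential, the algorithm obeys the one-step inequality of ordinary SGD. This gives the $O(1/t)$ theorem of Shi et al.\ with an improved constant, and without an auxiliary sequence or a nonlinear recursion.

\begin{thebibliography}{99}\small
\bibitem{bergh} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{csillag} D.~Csillag, R.~Schuller, P.~Dall'Antonia, L.~Guibas, L.~Velho, and T.~Novello. Functional gradient descent with adaptive representations. arXiv:2606.16926, 2026.
\bibitem{dai} B.~Dai, B.~Xie, N.~He, Y.~Liang, A.~Raj, M.-F.~Balcan, and L.~Song. Scalable kernel methods via doubly stochastic gradients. In \emph{NIPS}, 2014. arXiv:1407.5599.
\bibitem{devolder} O.~Devolder, F.~Glineur, and Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.
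\bibitem{lin} J.~Lin and L.~Rosasco. Generalization properties of doubly stochastic learning algorithms. arXiv:1707.00577, 2017.
\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.~Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970, 2015.
\bibitem{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4), 2009.
\bibitem{nesterov} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22(2), 2012.
\bibitem{rahimi} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{shi19} W.~Shi, B.~Gu, X.~Li, X.~Geng, and H.~Huang. Quadruply stochastic gradients for large scale nonlinear semi-supervised AUC optimization. In \emph{IJCAI}, 2019. arXiv:1907.12416.
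\bibitem{shi20} W.~Shi, B.~Gu, X.~Li, and H.~Huang. Quadruply stochastic gradient method for large scale nonlinear semi-supervised ordinal regression AUC optimization. In \emph{AAAI}, 2020. arXiv:1912.11193.
\bibitem{wu} H.~Wu, Z.~Hu, and B.~Gu. Fast and scalable adversarial training of kernel SVM via doubly stochastic gradients. arXiv:2107.09937, 2021.
\bibitem{xie} Z.~Xie and M.~Li. Semi-supervised AUC optimization without guessing labels of unlabeled data. In \emph{AAAI}, 2018.
\end{thebibliography}

\appendix
\section{Detailed Proof of Convergence Rate}\label{app}

\subsection{Proof of Lemma \ref{lem:mono}}
\begin{proof}
For $j\in\{1,3,5\}$, convexity followed by smoothness in each variable gives
\begin{align*}
l(u+\alpha,v+\beta)&\le\tfrac12l(u+2\alpha,v)+\tfrac12l(u,v+2\beta)\\
&\le l(u,v)+\nabla l(u,v)\cdot(\alpha,\beta)+L_j\alpha^2+L_{j+1}\beta^2 .
\end{align*}
Also, $l$ lies above its tangent planes. Averaging these two facts, we obtain
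\begin{equation}\label{eq:two}
0\le R(f+g)-R(f)-R'(f)g\le S(g)\qquad(f,g\in\BB).
\end{equation}
So $\mathcal{L}$ is continuous and strongly convex on $\HH$, with gradient $G(f)+\lambda f$. This proves the first claim. Since $f^*+h=f-r$, three applications of \eqref{eq:two} give
\begin{align*}
R(f)-R'(f)(h+r)&\le R(f^*),\\
R(f^*)+R'(f^*)h&\le R(f-r),\\
R(f-r)&\le R(f)-R'(f)r+S(r).
\end{align*}
Their sum is $R'(f^*)h-R'(f)h\le S(r)$, which is the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Condition on the past, and write $\eta=\eta_t$, $q=1-\eta\lambda\ge0$ and $\varepsilon_t=\zeta_t-G(f_t)$. Take any split $f_t-f^*=h+r$ with $h\in\HH$. By \eqref{eq:update} and $G(f^*)=-\lambda f^*$,
\[
f_{t+1}-f^*=\underbrace{qh-\eta\big(G(f_t)-G(f^*)\big)}_{h^+\in\HH}+\underbrace{qr-\eta\varepsilon_t}_{r^+}.
\]
Expand both squares. For $h^+$, use Lemma~\ref{lem:mono} and \eqref{eq:G}. For $r^+$, note that by \eqref{eq:noise} each $\varepsilon_t(y)$ has mean zero and variance at most $\kappa\phi M^2$. This gives
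\begin{align}
\|h^+\|_\HH^2&\le q^2\|h\|_\HH^2+2q\eta S(r)+4\eta^2\kappa M^2,\nonumber\\
\E_t\|r^+\|_\nu^2&=q^2\|r\|_\nu^2+\eta^2\,\E_t\|\varepsilon_t\|_\nu^2,\nonumber\\
\E_t\|\varepsilon_t\|_\nu^2&\le\kappa\phi M^2\,(2/\kappa+8L/\lambda)=V-4\kappa M^2.\label{eq:eps}
\end{align}
Since $S(r)\le\frac\lambda8\|r\|_\nu^2$, we conclude that
\[
\E_t\Phi(f_{t+1}-f^*)\le q\big(q+\tfrac14\eta\lambda\big)\big(\|h\|_\HH^2+\|r\|_\nu^2\big)+\eta^2V .
\]
Taking the infimum over the splits proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
\emph{The rate.} Let $u_t=t\,\E\Phi(f_{t+1}-f^*)$ and $t_0=\lfloor m\rfloor$. We first check that $u_{t_0}\le\theta^2V$. If $m$ is an integer, then $\eta_m\lambda=1$, and Lemma~\ref{lem:step} gives $u_m\le\theta^2V/m$. If $1<m<2$, use the split $f_2-f^*=-(f^*+\theta G(0))-\theta\varepsilon_1$. Its first part has norm at most $(1/\lambda+\theta)\sqrt\kappa M\le2\theta\sqrt\kappa M$, so \eqref{eq:eps} gives $u_1\le\theta^2V$.

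For $t>t_0$ we have $1/t\le\eta_t\lambda\le1$, and Lemma~\ref{lem:step} becomes
\[
u_t\le\Big(1-\frac3{4t}\Big)u_{t-1}+\frac3{4t}\cdot\frac43\theta^2V .
\]
By induction, $u_t\le\frac43\theta^2V$ for all $t\ge t_0$. By \eqref{eq:eval}, for these $t$,
\[
\E|f_{t+1}(x)-f^*(x)|^2\le\frac{2\kappa\theta^2V}{t}=\frac Kt .
\]

\emph{Comparison of the constants.} Put $A=\kappa M\theta$ and $B=\phi M\theta$, so that $C=A+B$ and $K=8A^2+4AB+16\rho AB$. Since $\sqrt{2\kappa}\,Q_0=2m\rho C$ and $(1+m)^2\ge3(2m-1)$, we have
\[
2\kappa Q_1^2\ge\Big(\rho C+\sqrt{\rho^2C^2+6A^2}\Big)^2\ge2\rho^2C^2+6A^2+4\rho CA .
\]
Using $B^2+\rho^2C^2\ge2\rho CB$ and then $C^2\ge4AB$, we get
\[
2C^2+2\kappa Q_1^2\ge8A^2+4AB+4\rho C^2\ge K .
\]

\emph{The initial iterations.} It remains to treat integer $m$ and $1\le t\le m-1$, where the triangle inequality suffices. Let $b_i=\binom{m-2}{i-1}$. By \eqref{eq:update}, $f_{t+1}=\sum_{i\le t}a_t^i\zeta_i$ with
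\begin{equation}\label{eq:weights}
|a_t^i|=\frac\theta i\prod_{j=i+1}^t\frac{m-j}{j}=\frac\theta t\cdot\frac{b_t}{b_i}.
\end{equation}
We have $b_1=b_{m-1}=1$ and $b_i\ge m-2$ in between, so $\sum_{i\le t}1/b_i\le\min\{t,3\}\le\sqrt{3t}$. Also, $|f^*(x)|\le\kappa M/\lambda=A/m\le A/\sqrt t$. Minkowski's inequality and \eqref{eq:noise} now give
\[
\E|f_{t+1}(x)-f^*(x)|^2\le\frac{b_t^2}{t}\big(\sqrt{3AB}+A\big)^2\le\frac{b_t^2}{t}\,(4AB+4A^2)\le b_t^2\,\frac Kt .
\]
Since $b_{m-1}=1$, this proves \eqref{eq:main} at $t=m-1$ as well as the last claim of the theorem.
\end{proof}

\end{document}
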